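# Byzantine-Robust Teleportation with Three Messages per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Teleportation (Takezawa & Stich, 2025) keeps the model on $k$ tokens that move to freshly sampled nodes in every iteration. A newly activated node has no parameters of its own, and all of its few incoming messages may come from malicious nodes. The usual defenses therefore do not apply, since they need a trusted local copy or a mostly honest neighborhood. We show that Teleportation can be made robust without any additional message. Each token carries one extra scalar, and gossip averaging is performed in the metric cone over the parameter space. On any topology with spectral gap $p$, the method tolerates a fraction $\beta\le cp$ of Byzantine nodes. It keeps the three terms of the Teleportation rate for non-convex losses and adds an error $O(\beta(\sigma^2+\zeta^2))$ that depends on neither the topology nor the dimension. In particular, three messages per active node suffice against a constant fraction of Byzantine nodes, whereas the best previous gossip method needs logarithmically many. We also show that moving the tokens matters: without it, the best worst-case heterogeneity error is $\Theta(\beta\zeta^2/p)$.

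## 1 Introduction

Decentralized learning replaces global averaging by exchanges among a few neighbors (Lian et al., 2017; Koloskova et al., 2020). This makes each iteration cheap, but the convergence guarantees worsen as the network grows. Teleportation (Takezawa & Stich, 2025) avoids this by keeping only $k$ copies of the parameters, called tokens. In each iteration the tokens jump to $k$ random nodes, take an SGD step, and are averaged on a small topology.

The model thus lives entirely on a changing sample of hosts. In a large network some hosts will be Byzantine, that is, faulty or malicious, and one bad message can ruin a linear average.

Existing robust gossip methods limit the Byzantine influence in *every* neighborhood, and many also use a node's own parameters as a reference (He et al., 2022; Farhadkhani et al., 2023; Gaucher et al., 2025). When a constant fraction of the nodes is Byzantine, such a limit requires large neighborhoods. To our knowledge, the sparsest method of this kind pulls $O(\log(nT))$ models per node in each of $T$ iterations (El Mrini et al., 2025). In Teleportation there is no trusted reference. Moreover, on a topology of constant degree, a constant fraction of the honest hosts hears only from Byzantine nodes.

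This raises a question: *can a model that lives only on untrusted random hosts be trained robustly, using only the messages that Teleportation already sends?* We show that it can. We attach a confidence weight to each token. Nearby tokens are averaged, distant tokens cancel each other's confidence, and the remaining confidence is slightly amplified. The results are as follows.

- On every topology, the method tolerates a Byzantine fraction proportional to the spectral gap. Its limiting error has the optimal order and does not depend on the gap (Theorem 1).
- Three messages per active node, the cost of Teleportation on a ring, suffice against a constant Byzantine fraction (Corollary 1).
- If the tokens stay in place, the heterogeneity error grows by a factor $1/p$, and no algorithm can avoid this in the worst case (Theorem 2 and Proposition 2).
- Theorem 1 fails if the hosts are derived from a seed that the attackers know in advance (Proposition 3).

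**Note:** As in Teleportation, any two nodes can communicate, and a receiver knows who sent each message. Theorem 1 assumes that the hosts of an iteration are unpredictable until that iteration begins, as with a public random beacon. Theorem 2 needs no such assumption.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf I$ is the identity, and $\mathbf 1$ is the all-ones vector. The letter $C$ and the symbol $O(\cdot)$ stand for universal constants. In particular, they do not depend on the dimension $d$.

## 2 Preliminary

**Problem Setting:** There are $n\ge2$ nodes. An unknown fixed set $\mathcal H$ of at least $(1-\beta)n$ nodes is honest, where $\beta>0$. The goal is to minimize

$$f(x)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(x),\qquad f_i(x)=\mathbb E_\xi F_i(x;\xi),\qquad x\in\mathbb R^d .$$

The other nodes are Byzantine. They know all the losses and everything that has happened so far, including the honest messages of the current iteration. They may collude and may send different messages to different nodes.

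**Assumption 1.** $f(x^{(0)})-\inf f\le r_0$, where $x^{(0)}$ is the initial parameter.

**Assumption 2.** $\nabla f_i$ is $L$-Lipschitz for all $i\in\mathcal H$.

**Assumption 3.** Honest nodes draw fresh independent samples. Their stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 4.** $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 5.** $W\in[0,1]^{k\times k}$ is doubly stochastic, and $\|W-\frac1k\mathbf 1\mathbf 1^\top\|^2\le1-p$ for some $p\in(0,1]$.

Since $\sigma$ and $\zeta$ are upper bounds, we may assume $\sigma+\zeta>0$.

**Teleportation:** In each iteration, tokens $1,\dots,k$ are assigned to $k$ distinct random nodes. The host of token $m$ fetches $x_m$ from the previous host and takes an SGD step to obtain $y_m$. It then sets $x_m=\sum_lW_{ml}y_l$.

**Proposition 1** (Takezawa & Stich, 2025). *Suppose that Assumptions 1–5 hold and all nodes are honest. For a suitable step size, the expected squared gradient norm at the mean of the tokens, averaged over $T$ iterations, is*

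$$O\left(\sqrt{\frac{Lr_0\big(\sigma^2+\frac{n-k}{n-1}\zeta^2\big)}{kT}}+\left(\frac{L^2r_0^2(\sigma^2+\zeta^2)(1-p)}{T^2p}\right)^{1/3}+\frac{Lr_0}{Tp}\right).$$

**Performance Measure:** Under attack, the mean of the tokens is meaningless. We also cannot protect a host whose messages all come from Byzantine nodes. We therefore use the following quantity:

$$G_t=\inf\big\{G:\ \text{after iteration } t,\ \text{at least } 0.9k \text{ hosts are honest and hold some } x \text{ with } \|\nabla f(x)\|^2\le G\big\}.$$

Even with a trusted server, no algorithm can guarantee a squared gradient norm of smaller order than $\beta\zeta^2$ (Karimireddy et al., 2022).

## 3 Proposed Method

Section 3.1 defines the method and Section 3.2 gives its rate. Sections 3.3 and 3.4 examine the roles of token movement and of the random schedule.

### 3.1 Teleportation with Cone Gossip

A token is now a pair $z=(w,x)$, where $w\in[0,1]$ is a confidence weight. For $a\ge0$ we write $az=(aw,x)$.

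Fix a length scale $\tau>0$. To merge $z=(w,x)$ and $z'=(w',x')$, regard their distance as an angle and add their weights as complex numbers:

$$\theta=\min\Big\{\frac{\|x-x'\|}\tau,\pi\Big\},\qquad w+w'e^{\mathrm i\theta}=\bar we^{\mathrm i\alpha},\qquad z\oplus z'=\Big(\bar w,\ x+\frac\alpha\theta(x'-x)\Big).\tag{1}$$

Here $\bar w\ge0$ and $\alpha\in[0,\theta]$. We read $\alpha/\theta$ as $0$ if $\theta=0$ or $\bar w=0$. Longer sums are evaluated from left to right, and each merge takes $O(d)$ operations.

If $\|x-x'\|\ll\tau$, then (1) is nearly a weighted average. If $\|x-x'\|\ge\pi\tau$, the heavier token survives with weight $|w-w'|$.

**Algorithm 1: Teleportation with Cone Gossip**

*Input:* step size $\eta$, scale $\tau$, gain $\kappa$, and matrix $W$. Every token starts at $(1,x^{(0)})$.

For $t=1,\dots,T$:

1. Assign the tokens to $k$ distinct nodes uniformly at random.
2. The host $i$ of token $m$ fetches $(w_m,x_m)$ and computes $y_m=x_m-\eta\nabla F_i(x_m;\xi)$.
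3. It receives $(w_l,y_l)$ from its neighbors and computes $(w,x)=\bigoplus_l\,(W_{ml}w_l,\ y_l)$.
4. It stores $(w_m,x_m)=(\min\{1,(1+\kappa)w\},\ x)$.

A missing or malformed message is treated as a token of weight zero. With honest nodes and $\tau\to\infty$, this is the original Teleportation.

**Comparison with Clipping:** Clipping bounds the influence of a message relative to the receiver's own parameters, which must be trusted. Rule (1) needs no reference point. It is ordinary averaging in the cone over $\mathbb R^d$, a non-positively curved space in which any two tokens are at distance at most $2$. An attacker may take over a token completely, but in this space that is a bounded perturbation, and gossip dissipates it.

### 3.2 Convergence Analysis of Teleportation with Cone Gossip

**Theorem 1.** *There are universal constants $c_0,c_1>0$ with the following property. Suppose that Assumptions 1–5 hold and $\beta\le c_1p$. Set $\kappa=c_0p$ and $\tau=\eta\sqrt{(\sigma^2+\zeta^2)/\beta}$. There is a step size $\eta$ such that, for every attack, there is an event $\mathcal A$ of probability at least $1-2Te^{-c_1k}$ with*

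$$\mathbb E\Big[\frac{1_{\mathcal A}}T\sum_{t=1}^TG_t\Big]\le O\left(\sqrt{\frac{Lr_0(\sigma^2+\zeta^2)}{kT}}+\left(\frac{L^2r_0^2(\sigma^2+\zeta^2)}{T^2p}\right)^{1/3}+\frac{Lr_0}{Tp}+\beta(\sigma^2+\zeta^2)\right).$$

The proof is in Appendix A. The first three terms are those of Proposition 1, apart from the factors $\frac{n-k}{n-1}$ and $1-p$. No term depends on $n$, and no condition is placed on individual neighborhoods. With minibatches of size $1+\lfloor\sigma^2/\zeta^2\rfloor$, the last term becomes $O(\beta\zeta^2)$, which matches the lower bound for a trusted server.

The theorem needs $k\ge C\log T$. For constant $\beta$, this order is needed just to keep an honest host in every iteration. Indeed, if $\beta n$ nodes are Byzantine and $k\le\beta n/2$, an iteration has only Byzantine hosts with probability at least $(\beta/2)^k$.

For every $k$ there are three $k\times k$ permutation matrices whose sum has second singular value at most $2\sqrt2$ (Marcus et al., 2018). Multiplying by the inverse of the first gives a matrix $W=(\mathbf I+\Pi+\Pi')/3$ that satisfies Assumption 5 with $p=1/9$.

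**Corollary 1.** *With this $W$, each active node receives one teleported token and at most two gossip messages per iteration. For all $\beta\le c_1/9$, the bound of Theorem 1 is*

$$O\left(\sqrt{\frac{Lr_0(\sigma^2+\zeta^2)}{kT}}+\left(\frac{L^2r_0^2(\sigma^2+\zeta^2)}{T^2}\right)^{1/3}+\frac{Lr_0}{T}+\beta(\sigma^2+\zeta^2)\right).$$

### 3.3 Cone Gossip without Teleportation

Now let $k=n$ and keep token $m$ at node $m$. This is Decentralized SGD with Cone Gossip. The Byzantine nodes may be placed anywhere in the graph.

**Theorem 2.** *For this variant, with $\tau=\eta\sqrt{(\sigma^2+\zeta^2/p)/\beta}$, Theorem 1 holds with the bound*

$$O\left(\sqrt{\frac{Lr_0\sigma^2}{nT}}+\left(\frac{L^2r_0^2(p\sigma^2+\zeta^2)}{T^2p^2}\right)^{1/3}+\frac{Lr_0}{Tp}+\beta\Big(\sigma^2+\frac{\zeta^2}p\Big)\right).$$

With the matrix of Corollary 1, this uses two messages per node and no random schedule. On general topologies, the factor $1/p$ in the last term is unavoidable.

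**Proposition 2.** *Let $\ell\ge2$ divide $n$, let $\beta n$ be an integer with $\beta\ell\le1/2$, and let $Lr_0\ge\zeta^2$. There is a matrix $W$ satisfying Assumption 5 with $k=n$ and $p=1/(6\ell)$ for which the following holds. For every algorithm in which nodes communicate only along the edges of $W$, there are an instance with $\sigma=0$ and an attack such that*

$$\Pr\Big[\frac1T\sum_{t=1}^TG_t\ge\frac{\beta\zeta^2}{24p}\Big]\ge\frac12 .$$

On this topology, for $\beta\le c_1p$, teleporting the tokens therefore reduces the limiting error from $\Theta(\beta\zeta^2/p)$ to $\Theta(\beta\zeta^2)$.

### 3.4 The Schedule Must Be Unpredictable

Takezawa & Stich (2025) suggest deriving all hosts from a seed shared before training. A Byzantine node would then know the future. It can use one small perturbation to steer the model to a point that looks stationary to every future host.

**Proposition 3.** *Let $W=\frac1k\mathbf 1\mathbf 1^\top$, $\beta\le1/2$ and $n\ge4kT$. There are losses with $\sigma=0$ and $L,\zeta,r_0\le C$ for which the following holds for all $\eta\le1$ and $\tau>0$. If the Byzantine nodes know the whole schedule and one of them is active in the first iteration, they can force $G_t\ge1/4$ in Algorithm 1 for all $t\ge C\eta^{-1}\log(2k/\min\{\tau,1\})$.*

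This error does not decrease with $\beta$. Propositions 2 and 3 are proved in Appendix B.

## 4 Related Work

**Byzantine-Robust Decentralized Learning:** Farhadkhani et al. (2023) obtain the error $O(\beta\zeta^2)$ with all-to-all communication. El Mrini et al. (2025) reduce communication to logarithmically many random pulls per node. Their method protects every honest node and tolerates a much larger constant $\beta$ than our proof does. He et al. (2022) and Gaucher et al. (2025) treat sparse graphs under a bound on the Byzantine weight at every honest node. Touat et al. (2026) compute a robust and private aggregate by a coordinate-wise median search. Our method uses a constant number of messages and only a global bound on $\beta$.

**Reliable Computation with Unreliable Components:** Restoring a redundant signal after each faulty step goes back to von Neumann (1956). Makur et al. (2020) show that one bit can survive in a noisy layered network of bounded degree and logarithmic width. Guarantees for most nodes of a sparse network were introduced by Dwork et al. (1988), and Upfal (1994) extended them to linearly many faults. Stateless random committees appear in secure computation (Gentry et al., 2021). The cancellation in (1) follows the majority vote of Boyer & Moore (1991) and the undecided state of Angluin et al. (2008). Here the protected signal is a moving vector, and the bias caused by restoring it must also be controlled.

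**Averaging in Curved Spaces:** Lemma 2 below is a special case of Berestovskii's theorem on the curvature of cones (Bridson & Haefliger, 1999, II.3.14), and we include a direct proof. Our iterated merge is an inductive mean (Sturm, 2003). Bellachehab & Jakubowicz (2015) study gossip in such spaces, and Mendel & Naor (2015) study spectral gaps with respect to cones. The truncated cosine is the robust loss of Andrews et al. (1972). We are not aware of an earlier use of this geometry against Byzantine nodes. Our final descent step averages errors over $1/(\eta L)$ iterations, an idea taken from Koloskova et al. (2024).

## 5 Conclusion and Limitation

One extra scalar per message makes Teleportation robust to Byzantine nodes, even though no node holds trusted parameters. Three messages per active node suffice for a constant Byzantine fraction, and moving the tokens removes the topology from the limiting error.

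**Limitation:** The results are theoretical, and we report no experiments. The constants $c_0$ and $c_1$ are small and not optimized. The scale $\tau$ requires upper bounds on $\beta$, $\sigma$ and $\zeta$, and the cost of the random beacon is not counted. We do not know whether a different rule for Teleportation could weaken the condition $\beta=O(p)$ on poorly connected topologies.

## A Proof of Theorems 1 and 2

We track the dispersion of the tokens and a robust center. The same quantity $\mathcal E$ measures how much gossip reduces the dispersion and bounds how far it moves the center. The total bias of the center is therefore controlled by the total dispersion injected, which is $O(\beta)$ per iteration whatever the value of $p$.

### A.1 Useful Inequality

**Lemma 1.** *Let $i_1,\dots,i_k$ be sampled uniformly without replacement from $\{1,\dots,n\}$. Let $Y_m$ be a function of $i_m$ and of its own independent randomness. Then*

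$$\operatorname{Var}\Big(\sum_mY_m\Big)\le2\sum_m\operatorname{Var}Y_m,\qquad\mathbb E\,e^{\sum_mY_m}\le\prod_m\big(\mathbb E\,e^{2Y_m}\big)^{1/2}.$$

*In the first inequality the $Y_m$ may be vectors. Both inequalities also hold for independent $Y_m$.*

*Proof.* Put $y_m(i)=\mathbb E[Y_m\mid i_m=i]-\mathbb EY_m$. With $i$ uniform, the covariances sum to

$$-\frac1{n-1}\sum_{m\ne l}\mathbb E\langle y_m(i),y_l(i)\rangle\le\frac1{n-1}\sum_m\mathbb E\|y_m(i)\|^2\le\sum_m\operatorname{Var}Y_m .$$

Carlen et al. (2006) prove that $\mathbb E\prod_{m\le n}a_m(\pi(m))\le\prod_{m\le n}(\mathbb E\,a_m(i)^2)^{1/2}$ for a uniform permutation $\pi$ and nonnegative functions $a_m$. Apply this with $a_m(i)=\mathbb E[e^{Y_m}\mid i_m=i]$ for $m\le k$ and $a_m=1$ otherwise, and use Jensen's inequality. The independent case is immediate. ∎

### A.2 Notation

To treat both theorems together, define vector fields $g_m$ and numbers $V_1,V_2$.

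- For Theorem 1, let $g_m=\nabla f$, $V_1=\sigma^2+\zeta^2$ and $V_2=0$.
- For Theorem 2, let $g_m=\nabla f_m$ for honest $m$ and $g_m=\nabla f$ otherwise. Let $V_1=\sigma^2$ and $V_2=\zeta^2$.

In both cases $g_m$ is $L$-Lipschitz, $\frac1k\sum_mg_m=\nabla f$, and $\frac1k\sum_m\|g_m-\nabla f\|^2\le V_2$. Put $V=V_1+V_2/p$.

Replacing each loss $F(x)$ by $F(\tau x)/\tau^2$ preserves $L$ and $\eta$, and divides $r_0,V_1,V_2,G_t$ by $\tau^2$. We may therefore assume $\tau=1$, so that

$$\eta^2V=\beta,\qquad v:=\eta^2V_1\le\beta,\qquad\eta^2V_2\le\beta p .\tag{2}$$

We write $\gamma=\eta L$ and require $\gamma\le\kappa/16$.

Let $h(u)=\cos\min\{\|u\|,\pi\}$. For $z=(w,x)$ and $z'=(w',x')$ define

$$\langle z,z'\rangle=ww'h(x-x'),\qquad\rho(z,z')^2=w^2+w'^2-2\langle z,z'\rangle .$$

This is the cone distance, which satisfies the triangle inequality (Bridson & Haefliger, 1999, I.5.9). For weights in $[0,1]$, the definition gives $\rho\le2$ and

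$$\max\Big\{1-w,\ \tfrac12\min\{\|x-c\|,1\}\Big\}\le\rho(z,(1,c)),\qquad\rho\big(z,(w,x+u)\big)\le\min\{\|u\|,2\}.\tag{3}$$

Since $\rho^2=(w-w')^2+2ww'(1-h(x-x'))$, the amplification in step 4 is $(1+\kappa)$-Lipschitz for $\rho$.

The *dispersion* of a configuration $Z=(z_1,\dots,z_k)$ is

$$\Psi(Z;c)=\frac1k\sum_m\rho(z_m,(1,c))^2,\qquad\Psi(Z)=\min_{c\in\mathbb R^d}\Psi(Z;c).$$

Let $\psi(u)=ue^{-\|u\|^2}$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. Define

$$M(Z;c)=\frac1k\sum_m\chi(w_m)\psi(x_m-c),\qquad H(Z;c)=\frac1k\sum_m\chi(w_m)D\psi(x_m-c).$$

Thus $-H$ is the Jacobian of $M$ with respect to $c$.

### A.3 Properties of Cone Gossip

**Lemma 2.** *For all $z,z',z''$, we have $\langle z\oplus z',z''\rangle\ge\langle z,z''\rangle+\langle z',z''\rangle$.*

*Proof.* We may take $z''=(1,c)$. The case $\theta=0$ is an equality.

If $\theta=\pi$, then $\|x-c\|+\|x'-c\|\ge\pi$, so $h(x-c)+h(x'-c)\le0$. If, say, $w\ge w'$, this gives $(w-w')h(x-c)\ge wh(x-c)+w'h(x'-c)$, as required.

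Let $0<\theta<\pi$. The function $h$ is continuously differentiable. For $r=\|u\|<\pi$, its Hessian has eigenvalues $-\cos r$ and $-\sin r/r$, and both are at most $-h(u)$. For $r>\pi$, the Hessian is zero and $h=-1$. Hence $\phi(s)=h(x+\frac s\theta(x'-x)-c)$ satisfies $\phi''+\phi\le0$ except at two points at most.

Integrate this inequality over $[0,\theta]$ against the nonnegative function $\sin(\min\{s,\alpha\})\sin(\theta-\max\{s,\alpha\})$. Integration by parts gives

$$\sin\theta\,\phi(\alpha)\ge\sin(\theta-\alpha)\,\phi(0)+\sin\alpha\,\phi(\theta).$$

By (1), $\bar w\sin(\theta-\alpha)=w\sin\theta$ and $\bar w\sin\alpha=w'\sin\theta$. Multiplying by $\bar w/\sin\theta$ proves the claim. ∎

The Hessian computation also shows that $\nabla h$ is $1$-Lipschitz.

**Lemma 3.** *Let $z=\bigoplus_la_lz_l$ have weight $w$, where $a_l\ge0$, $\sum_la_l=1$ and $w_l\le1$. Put $e=\sum_la_lw_l^2-w^2$. Let $\Phi(w,x)=A(w^2)\Theta(x)$, where $A(0)=0$ and $\Theta$ takes values in a Hilbert space. Suppose that $A$, $\Theta$ and their first two derivatives are bounded by universal constants. Then $e\ge0$ and*

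$$\Big\|\Phi(z)-\sum_la_l\Phi(z_l)\Big\|\le Ce,\qquad\sum_la_l\|\Phi(z_l)-\Phi(z)\|^2\le Ce .$$

*Proof.* First take two tokens. The curve $z(s)=(1-s)z_1\oplus sz_2$ corresponds to the planar segment $\omega(s)=(1-s)w_1+sw_2e^{\mathrm i\theta}$. This segment has speed $\rho=\rho(z_1,z_2)$, and $e=s(1-s)\rho^2$.

If $0<\theta<\pi$ and $w_1w_2>0$, then $\Phi(z(s))=A(|\omega|^2)\Theta(x_1+u\arg\omega)$ for a unit vector $u$. We have

$$|A(|\omega|^2)|\le C|\omega|^2,\qquad|(|\omega|^2)'|\le2\rho|\omega|,\qquad(|\omega|^2)''=2\rho^2,$$

$$|(\arg\omega)'|\le\rho/|\omega|,\qquad|(\arg\omega)''|\le\rho^2/|\omega|^2 .$$

So the first two derivatives of $\Phi(z(s))$ are bounded by $C\rho$ and $C\rho^2$. In the remaining cases the parameter is constant except where $\omega=0$. There $\Phi(z(s))$ and its derivative vanish, so the derivative is again bounded by $C\rho$ and is $C\rho^2$-Lipschitz. The error of linear interpolation is thus at most $Cs(1-s)\rho^2=Ce$.

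In general, discard zero coefficients and put $s_j=a_1+\dots+a_j$. The $j$-th partial sum is $s_j\bar z_j$, where $\bar z_1=z_1$ and $\bar z_j=\frac{s_{j-1}}{s_j}\bar z_{j-1}\oplus\frac{a_j}{s_j}z_j$. The two-token case gives

$$\|s_j\Phi(\bar z_j)-s_{j-1}\Phi(\bar z_{j-1})-a_j\Phi(z_j)\|\le C\big(s_{j-1}\bar w_{j-1}^2+a_jw_j^2-s_j\bar w_j^2\big).$$

Summing over $j$ proves $e\ge0$ and the first inequality. The same argument applies to the function $\|\Phi(\cdot)-\Phi(z)\|^2$, whose derivative along these curves is also $C\rho^2$-Lipschitz. This proves the second inequality. ∎

**Lemma 4.** *There is a universal $\delta_0>0$ such that every $Z$ with $\Psi(Z)\le\delta_0$ has a* center *$c(Z)$ with*

$$M(Z;c(Z))=0,\qquad\|H(Z;c(Z))-\mathbf I\|\le\tfrac12,\qquad\Psi(Z;c(Z))\le C\Psi(Z).$$

*Moreover, every point $a$ with $\Psi(Z;a)\le\delta_0$ satisfies $\|H(Z;a)-\mathbf I\|\le\frac12$ and*

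$$\|c(Z)-a\|\le2\|M(Z;a)\|,\qquad c(Z)-a=H(Z;a)^{-1}M(Z;a)+O(\|M(Z;a)\|^2).$$

*Proof.* Since $\psi(0)=0$ and $D\psi(0)=\mathbf I$, (3) gives

$$\|M(Z;a)\|\le C\sqrt{\Psi(Z;a)},\qquad\|H(Z;c)-\mathbf I\|\le C\big(\sqrt{\Psi(Z;a)}+\|c-a\|\big).$$

Choose a small universal radius, and then a much smaller $\delta_0$. The map $c\mapsto c+M(Z;c)$ is then a $\frac12$-contraction of the ball of that radius about $a$ into itself. Its unique fixed point lies within $2\|M(Z;a)\|$ of $a$.

By (3), two admissible points $a$ are within $4\sqrt{\delta_0}$ of each other, so they give the same fixed point. Call it $c(Z)$. Taylor expansion of $M(Z;\cdot)$ at $a$ gives the last formula. Taking $a$ to minimize $\Psi(Z;\cdot)$ and using the triangle inequality bounds $\Psi(Z;c(Z))$. ∎

**Lemma 5.** *There is a universal $c_0\in(0,1]$ such that the following holds for $\kappa=c_0p$. Let $\Psi(Z)\le\frac18$. Let $z_{l\to m}$ be tokens that equal $z_l$, except for at most $bk$ senders $l$. Put $z'_m=\bigoplus_lW_{ml}z_{l\to m}$, and let $Z''$ be $Z'$ after amplification. Let $\mathcal E\ge0$ be the average over $m$ of the quantity $e$ of Lemma 3. Then, for all $c$,*

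$$\Psi(Z'')\le(1-\kappa)\Psi(Z)-\mathcal E/2+17b,\tag{4}$$

$$\Psi(Z'';c)\le4\Psi(Z;c)+16b,\tag{5}$$

$$\|M(Z'';c)-M(Z;c)\|\le C\big(\mathcal E+b+\kappa\Psi(Z)\big).\tag{6}$$

*Proof.* The columns of $W$ sum to one, so the altered messages have total coefficient at most $bk$. By Lemma 2, every token $u$ satisfies

$$\frac1k\sum_m\rho(z'_m,u)^2\le\frac1k\sum_m\rho(z_m,u)^2+4b-\mathcal E .\tag{7}$$

Amplification is $2$-Lipschitz and fixes $(1,c)$, so (7) gives (5).

By Lemma 3, $\|M(Z';c)-M(Z;c)\|\le C(\mathcal E+b)$. Amplification changes $\chi(w'_m)$ by at most $C\kappa$, and only if $w'_m<\frac12$. The fraction of such $m$ is at most $4\Psi(Z')\le4\Psi(Z)+16b$. This proves (6).

For (4), let $c^*$ minimize $\Psi(Z;\cdot)$ and put

$$S=\frac1k\sum_m\langle z_m,(1,c^*)\rangle,\qquad U=\frac1k\sum_mw_m^2-S^2\ge0 .$$

For all $s\ge0$ and all $c$,

$$\frac1k\sum_m\rho(z_m,(s,c))^2\ge U+(s-S)^2,\quad\text{with equality at }c=c^*.\tag{8}$$

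In particular $\Psi(Z)=U+(1-S)^2$, so $\frac12\le S\le1$.

We next bound $U$ using the spectral gap. Let $\Theta(x)$ be the function $g\mapsto e^{\mathrm i\langle g,x\rangle}$ in $L^2$ of the standard Gaussian measure. Its first two derivatives have norms $1$ and $\sqrt3$, and $\langle\Theta(x),\Theta(y)\rangle=e^{-\|x-y\|^2/2}$. Put $J(w,x)=w^2\Theta(x)$, and let $\Sigma$ be the empirical variance of $J(z_1),\dots,J(z_k)$. Then

$$p\Sigma\le\frac1k\sum_{m,l}W_{ml}\|J(z_l)-J(z'_m)\|^2\le C\mathcal E+4b .\tag{9}$$

For the left inequality, replacing $J(z'_m)$ by $\sum_lW_{ml}J(z_l)$ can only decrease the sum. The result is the decrease in variance under $W$, which is at least $p\Sigma$ by Assumption 5. The right inequality follows from Lemma 3 and $\|J\|\le1$.

We also have

$$\|J(z_m)-J(z_l)\|^2=(w_m^2-w_l^2)^2+2w_m^2w_l^2\big(1-e^{-\|x_m-x_l\|^2/2}\big).$$

If $w_l\ge\frac12$, this is at least $\rho(z_m,z_l)^2/C$. For $w_m\ge\frac14$ this follows term by term, and for $w_m<\frac14$ the first term is at least $(3/16)^2$.

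Since $\Psi(Z)\le\frac18$, at least half of the indices $l$ have $w_l\ge\frac12$. One of them satisfies $\frac1k\sum_m\|J(z_m)-J(z_l)\|^2\le4\Sigma$. Applying (8) at $(s,c)=z_l$ and then (9) gives

$$U\le C_1(\mathcal E+b)/p$$

for a universal $C_1\ge1$. Set $c_0=1/(8C_1)$, so that $4\kappa U\le(\mathcal E+b)/2$.

Finally, let $s=\max\{S,1/(1+\kappa)\}$. Amplification maps $(s,c^*)$ to $(1,c^*)$, so (7) and (8) give

$$\Psi(Z'')\le(1+\kappa)^2(U+4b-\mathcal E)+\max\{0,\,1-(1+\kappa)S\}^2 .$$

The first term is at most $(1-\kappa)U+4\kappa U+16b-\mathcal E$. Since $S\ge\frac12$, the second is at most $(1-\kappa)(1-S)^2$. This proves (4). ∎

### A.4 Main Proof

Let $B_t$ be the fraction of Byzantine hosts in iteration $t$, with $B_0=0$. Call a token *tainted* in iteration $t$ if its current or previous host is Byzantine. The tainted fraction $b_t$ is at most $B_t+B_{t-1}$.

We define configurations $Z^{(t)}$ that agree with the real tokens at all honest hosts. Let $Z^{(0)}$ be the initial configuration. Given $Z^{(t-1)}=((w_m,x_m))_m$, proceed in three steps.

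1. Let $z^1_m=(w_m,\ x_m-\eta g_m(x_m))$.
2. Obtain $z^2_m$ by adding $\nu_m$ to the parameter of $z^1_m$. Here $\nu_m=0$ if $m$ is tainted. Otherwise $\nu_m=\eta(g_m(x_m)-\nabla F_i(x_m;\xi))$, where $i$ is the host.
3. Obtain $Z^{(t)}$ by merging and amplifying as in Lemma 5. If the host of $m$ is honest, $z_{l\to m}$ is the token it actually uses for index $l$, including $l=m$. Otherwise $z_{l\to m}=z^2_l$.

An untainted token $l$ sends $z^2_l$, so Lemma 5 applies to $Z^2$ with $b=b_t$ whenever $\Psi(Z^2)\le\frac18$.

Write $\mathbb E_t$ and $\operatorname{Var}_t$ for moments conditional on the history before the hosts of iteration $t$ are drawn. This history determines $Z^1$. In Theorem 1, a host conditioned on being honest is uniform on $\mathcal H$. Hence, in both theorems,

$$\mathbb E_t\nu_m=0,\qquad\mathbb E_t\|\nu_m\|^2\le v .\tag{10}$$

Let $c^*$ minimize $\Psi(Z^1;\cdot)$. For a sufficiently large universal $C_2$, define

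$$N_t=\frac1k\sum_m\min\{\|\nu_m\|^2,1\},\qquad X_t=\Psi(Z^2;c^*)-\Psi(Z^1;c^*),$$

$$P_t=\Psi(Z^{(t)})+40B_t,\qquad I_t=(1-\kappa)X_t+N_t+58B_t+C_2\beta,$$

$$R_t=\tfrac\kappa4P_{t-1}+\tfrac12\mathcal E_t+N_t+b_t+\beta .$$

Here $\mathcal E_t$ is the quantity in Lemma 5. We write $\bar x_t=c(Z^{(t)})$ when this center exists.

**Lemma 6.** *There is a universal $\delta>0$ such that, if $P_{t-1}$, $N_t+B_t$ and $\beta$ are all at most $\delta$, then*

$$P_t+R_t\le(1-\kappa/4)P_{t-1}+I_t,\tag{11}$$

$$\bar x_t=\bar x_{t-1}-\eta\nabla f(\bar x_{t-1})+D_t+\varepsilon_t,\qquad\|\varepsilon_t\|\le C\big(R_t+\gamma\sqrt{P_{t-1}}\big).\tag{12}$$

*The vector $D_t$ is defined on the whole probability space and satisfies $\mathbb E_tD_t=0$ and $\mathbb E_t\|D_t\|^2\le Cv/k$. The right side of (11) is always nonnegative.*

*Proof.* Write $Z=Z^{(t-1)}$.

*Dispersion.* For any $c$, put $\hat c=c-\eta\nabla f(c)$. Then

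$$x_m-\eta g_m(x_m)-\hat c=u_m+e_m+d_m,\tag{13}$$

where $u_m=x_m-c$, $e_m=\eta(g_m(c)-g_m(x_m))$ and $d_m=\eta(\nabla f(c)-g_m(c))$. These vectors satisfy

$$\|e_m\|\le\gamma\|u_m\|,\qquad\sum_md_m=0,\qquad\frac1k\sum_m\|d_m\|^2\le\beta p .$$

We have $\rho(z_m,(1,c))^2=(1-w_m)^2+4w_m\sin^2(\frac12\min\{\|u_m\|,\pi\})$. The sine here is a concave nondecreasing function of $\|u_m\|$ that vanishes at zero. So adding $e_m$ multiplies the distance by at most $1+\gamma$. Together with (3) and Young's inequality, this gives

$$\Psi(Z^1;\hat c)\le\Big((1+\gamma)\sqrt{\Psi(Z;c)}+\sqrt{\beta p}\Big)^2\le(1+\kappa/2)\Psi(Z;c)+C\beta,\tag{14}$$

where we used $\gamma\le\kappa/16$ and $p/\kappa=1/c_0$. Also, by (3), for all $c$,

$$\Psi(Z^2;c)\le2\Psi(Z^1;c)+8N_t .\tag{15}$$

By (14), we always have

$$0\le(1-\kappa)\Psi(Z^2)\le(1-\kappa)\big(\Psi(Z^1)+X_t\big)\le(1-\kappa/2)\Psi(Z)+(1-\kappa)X_t+C\beta .$$

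This proves the nonnegativity claim. Under the hypotheses, (14) and (15) give $\Psi(Z^2)\le C\delta\le\frac18$. So (4) yields

$$P_t\le(1-\kappa/2)\Psi(Z)-\mathcal E_t/2+(1-\kappa)X_t+57B_t+17B_{t-1}+C\beta .$$

Adding $R_t$ and using $18\le40(1-\kappa/2)$ proves (11).

*Center.* Now take $c=\bar x_{t-1}$, $c^1=c(Z^1)$ and $c^2=c(Z^2)$. By Lemma 4, (14), (15) and (5), each of

$$\Psi(Z;c),\qquad\Psi(Z^1;\hat c),\qquad\Psi(Z^2;c^1),\qquad\Psi(Z^{(t)};c^2)$$

is at most $C\delta$. For small $\delta$, Lemma 4 therefore applies in each of the following steps.

(i) *From $\hat c$ to $c^1$.* Put $\rho_m=\rho(z_m,(1,c))$. Since $\|D\psi(u)\|\le C/(1+\|u\|)$, (3) gives

$$\|\psi(u_m+e_m)-\psi(u_m)\|\le C\gamma\rho_m,\qquad\|\chi(w_m)D\psi(u_m+e_m)-\mathbf I\|\le C\rho_m .$$

Hence

$$\chi(w_m)\psi(u_m+e_m+d_m)=\chi(w_m)\psi(u_m)+d_m+O\big(\gamma\rho_m+\rho_m\|d_m\|+\|d_m\|^2\big).$$

The first two terms on the right average to zero over $m$. By (13), Cauchy–Schwarz and $\sqrt{\Psi(Z)\beta p}\le p\Psi(Z)+\beta$,

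$$\|c^1-\hat c\|\le2\|M(Z^1;\hat c)\|\le C\big(\gamma\sqrt{\Psi(Z)}+\kappa\Psi(Z)+\beta\big).$$

(ii) *From $c^1$ to $c^2$.* Let $x^1_m$ be the parameter of $z^1_m$. Since $M(Z^1;c^1)=0$,

$$\mu:=M(Z^2;c^1)=\frac1k\sum_m\chi(w_m)\big[\psi(x^1_m+\nu_m-c^1)-\psi(x^1_m-c^1)\big].$$

The functions $\psi$ and $D\psi$ are bounded and Lipschitz. So both $\|\mu\|$ and $\|H(Z^2;c^1)-H(Z^1;c^1)\|$ are at most $C\sqrt{N_t}$. Lemma 4 gives

$$c^2-c^1=H(Z^1;c^1)^{-1}\mu+O(N_t).$$

By (10) and Taylor expansion, $\|\mathbb E_t\mu\|\le Cv\le C\beta$. By Lemma 1, $\operatorname{Var}_t\mu\le Cv/k$. Set $D_t=H(Z^1;c^1)^{-1}(\mu-\mathbb E_t\mu)$ if $P_{t-1}\le\delta$, and $D_t=0$ otherwise. The condition and the matrix are determined by the history, so $D_t$ has the stated moments.

(iii) *From $c^2$ to $\bar x_t$.* By (6), (14) and (15),

$$\|\bar x_t-c^2\|\le2\|M(Z^{(t)};c^2)\|\le C\big(\mathcal E_t+b_t+\kappa\Psi(Z^2)\big)\le CR_t .$$

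Adding (i)–(iii) proves (12). ∎

For a sequence $Y$, write $[Y]^\lambda_t=\sum_{s=1}^t(1-\lambda)^{t-s}Y_s$. Let $\mathcal A_t$ be the event that $[I]_s^{\kappa/4}\le\delta$ and $N_s+B_s\le\delta$ for all $s\le t$. Put $\mathcal A=\mathcal A_T$.

**Lemma 7.** *If $c_1$ is small enough and $\beta\le c_1p$, then $\Pr[\mathcal A]\ge1-2Te^{-c_1k}$. On $\mathcal A$, we have $P_t\le\delta$ and (11)–(12) hold for all $t\le T$. Moreover,*

$$\mathbb E[1_{\mathcal A}P_t]\le\frac{C\beta}p,\qquad\mathbb E\big[1_{\mathcal A}([R]_t^\gamma)^2\big]\le C\Big(\frac{\beta^2}{\gamma^2}+\frac v{k\gamma}\Big).\tag{16}$$

*Proof.* The $m$-th summand of $kX_t$ is $2w_m[h(x^1_m-c^*)-h(x^1_m+\nu_m-c^*)]$. Its absolute value is at most $4\min\{\|\nu_m\|,1\}$. Its conditional mean is at most $v$, by (10) and because $\nabla h$ is $1$-Lipschitz.

In Theorem 1, $kB_t$ is a sum of indicators, each with mean at most $\beta=v$. In Theorem 2, $B_t\le\beta$ is constant. So $kI_t=\sum_mI_{t,m}$, where $I_{t,m}$ depends only on the history, the host of $m$ and its sample, and

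$$|I_{t,m}|\le C,\qquad\mathbb E_tI_{t,m}\le C\beta,\qquad\mathbb E_tI_{t,m}^2\le C\beta,\qquad\operatorname{Var}_tI_{t,m}\le Cv .$$

For $\lambda\in[0,1]$ these bounds give $\mathbb E_te^{2\lambda I_{t,m}}\le e^{C\lambda\beta}$. Lemma 1 then yields

$$\mathbb E_te^{\lambda kI_t}\le e^{C\lambda k\beta},\qquad\operatorname{Var}_tI_t\le Cv/k .$$

Successive conditioning gives $\mathbb E\exp(k[I]_t^{\kappa/4})\le e^{Ck\beta/\kappa}$. In the same way, $\mathbb Ee^{k(N_t+B_t)}\le e^{Ck\beta}$. Choose $c_1\le\delta/2$ so small that both exponents are at most $\delta k/2$. Markov's inequality and a union bound give the probability estimate.

Since $P_0=0$, induction with Lemma 6 shows that on $\mathcal A_t$, (11) and (12) hold up to time $t$ and $P_t\le[I]_t^{\kappa/4}\le\delta$. The right side of (11) is always nonnegative, so

$$\mathbb E[1_{\mathcal A_t}P_t]\le\mathbb E\big[1_{\mathcal A_{t-1}}\big((1-\tfrac\kappa4)P_{t-1}+I_t\big)\big]\le(1-\tfrac\kappa4)\,\mathbb E[1_{\mathcal A_{t-1}}P_{t-1}]+C\beta .$$

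This proves the first bound in (16).

Since $\gamma\le\kappa/4$, unrolling (11) gives $0\le[R]^\gamma_t\le[I]^\gamma_t$ on $\mathcal A$. The last sum is at most $C\beta/\gamma$ plus a weighted sum of martingale differences with second moment at most $Cv/(k\gamma)$. This proves the second bound. ∎

**Proof of Theorems 1 and 2.** Work on $\mathcal A$ and put $q_t=[D+\varepsilon]^\gamma_t$, with $q_0=0$. By (12) and Jensen's inequality,

$$\|q_t\|^2\le C\Big(\|[D]_t^\gamma\|^2+([R]_t^\gamma)^2+\gamma\sum_{s=1}^t(1-\gamma)^{t-s}P_{s-1}\Big).$$

The $D_s$ are martingale differences, so $\mathbb E\|[D]_t^\gamma\|^2\le Cv/(k\gamma)$. With (16) and (2), we obtain

$$L^2\,\mathbb E\big[1_{\mathcal A}(\|q_t\|^2+P_t)\big]\le CL^2\Big(\frac v{k\gamma}+\frac{\beta^2}{\gamma^2}+\frac\beta p\Big)=C\Big(\frac{\eta LV_1}k+\beta V+\frac{\eta^2L^2V}p\Big).\tag{17}$$

Let $\tilde x_t=\bar x_t-q_t$, so that $\tilde x_0=x^{(0)}$. By (12),

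$$\tilde x_{t+1}=\tilde x_t-\eta\big(\nabla f(\bar x_t)-Lq_t\big)$$

for $t<T$, and we define $\tilde x_{T+1}$ by the same formula. The vector in parentheses is within $2L\|q_t\|$ of $\nabla f(\tilde x_t)$. Since $\eta\le1/L$, smoothness gives

$$f(\tilde x_{t+1})\le f(\tilde x_t)-\frac\eta2\|\nabla f(\tilde x_t)\|^2+2\eta L^2\|q_t\|^2 .$$

Summing over $t$,

$$\sum_{t=0}^T\|\nabla f(\tilde x_t)\|^2\le\frac{2r_0}\eta+4L^2\sum_{t=1}^T\|q_t\|^2 .\tag{18}$$

By Markov's inequality, at least $0.95k$ tokens of $Z^{(t)}$ satisfy

$$\rho(z_m,(1,\bar x_t))^2\le20\Psi(Z^{(t)};\bar x_t)\le CP_t .$$

For small $\delta$, (3) shows that these tokens have $\|x_m-\bar x_t\|^2\le CP_t$. Also, at most $0.05k$ hosts are Byzantine. Therefore

$$G_t\le C\big(\|\nabla f(\tilde x_t)\|^2+L^2\|q_t\|^2+L^2P_t\big).$$

Combining this with (17) and (18) gives

$$\mathbb E\Big[\frac{1_{\mathcal A}}T\sum_{t=1}^TG_t\Big]\le C\Big(\frac{r_0}{\eta T}+\frac{\eta LV_1}k+\frac{\eta^2L^2V}p+\beta V\Big).$$

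This inequality is unchanged when the rescaling is undone. Both theorems follow by choosing

$$\eta=\min\left\{\sqrt{\frac{kr_0}{LV_1T}},\ \Big(\frac{pr_0}{L^2VT}\Big)^{1/3},\ \frac{c_0p}{16L}\right\}.\qquad∎$$

## B Proof of Propositions 2 and 3

**Proof of Proposition 2.** Split the nodes into groups of size $\ell$, and choose one gateway in each group. Let $Q_1$ average within each group. Let $Q_2$ average the gateways and fix all other nodes. Put $W=(Q_1+Q_2)/2$.

Both $Q_1$ and $Q_2$ are orthogonal projections. For $u\perp\mathbf 1$, put $E=\|u-Q_1u\|^2+\|u-Q_2u\|^2$. By convexity, $\|Wu\|^2\le\|u\|^2-E/2$. Let $a_j$ be the mean of $u$ on group $j$, and let $\bar g$ be its mean over the gateways. Comparing $a_j$ with the value at its gateway gives

$$\|u\|^2\le\|u-\bar g\mathbf 1\|^2=\|u-Q_1u\|^2+\ell\sum_j(a_j-\bar g)^2\le3\ell E .$$

So Assumption 5 holds with $p=1/(6\ell)$.

Let $\beta n$ gateways be Byzantine and stay silent. They cut off a fraction $\lambda=\beta(\ell-1)/(1-\beta)$ of the honest nodes, and $\beta\ell/2\le\lambda\le1/2$. Consider two instances on $\mathbb R$, with $x^{(0)}=0$:

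$$f_i^\pm(x)=\frac L2x^2\pm\frac{\zeta x}{\sqrt\lambda}\quad\text{if } i \text{ is cut off},\qquad f^\pm_i(x)=\frac L2x^2\quad\text{otherwise}.$$

Both satisfy Assumptions 1–4, and $\nabla f^\pm(x)=Lx\pm\sqrt\lambda\,\zeta$.

Run the algorithm on both instances with the same random choices. The groups with honest gateways contain at least $n/2$ nodes, and these nodes hold the same parameters in both runs. Every parameter has squared gradient at least $\lambda\zeta^2$ in one of the two instances. In each iteration, one of the runs therefore has at least $n/4$ such nodes. Hence $G_t^++G_t^-\ge\lambda\zeta^2\ge\beta\zeta^2/(12p)$ for all $t$, and the claim holds for one of the two instances. ∎

**Proof of Proposition 3.** The parameter is a pair $(x,y)$. Here $y\in\mathbb R$, and $x$ has one coordinate for each set $A$ of at most $kT$ nodes, with unit vector $e_A$. Let $\Gamma'(r)=-r$ for $r\le\frac12$ and $\Gamma'(r)=r-1$ otherwise. Let $\varphi$ be a smooth radial function that equals $1$ on the ball of radius $\frac14$ and vanishes outside the ball of radius $\frac12$. Define

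$$f_i(x,y)=\Gamma(\|x\|)+\sin y\sum_{A\not\ni i}\varphi(x-e_A),$$

and start at the origin. The bumps have disjoint supports, so $L,\zeta,r_0\le C$.

Let $A$ be the set of nodes that will ever be active. On the ray $\{(re_A,0):r\ge0\}$, every node in $A$ has gradient $(\Gamma'(r)e_A,0)$.

The Byzantine nodes follow the algorithm with these losses, with one exception. In the first iteration, one of them replaces its updated parameter by $(\epsilon e_A,0)$, where $\epsilon=\min\{\tau,1\}$. All parameters then lie on a segment of length at most $\tau$, where (1) is addition of complex numbers. So every token moves to $(re_A,0)$ with

$$r=\tau\arg\big(k-1+e^{\mathrm i\epsilon/\tau}\big)\in\Big[\frac\epsilon{2k},1\Big].$$

From then on the tokens coincide and follow $r\leftarrow r-\eta\Gamma'(r)$. After $C\eta^{-1}\log(2k/\epsilon)$ iterations, $r$ stays in $[\frac34,1]$. There $\partial_yf$ equals the fraction of honest nodes outside $A$, which is at least $\frac12$. Thus $G_t\ge\frac14$. ∎
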